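# THE WORST-CASE ADVANTAGE OF SVD-BASED ALGORITHMS FOR THE RANK-1 APPROXIMATION OF A SYMMETRIC TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updating two factors of a rank-1 approximation by a singular value decomposition (SVD) is at least as good as updating them in turn by alternating least squares (ALS). This paper asks how much of that advantage is left when the iterations have run their course. Every method starts with all factors equal to one uniformly random unit vector. It is rated by the fraction of the optimal generalized Rayleigh quotient that it reaches, with a prescribed probability, on every real symmetric tensor. The order $k\ge3$ and the probability are fixed, and the dimension tends to infinity. Three results are obtained. First, the guarantees of the SVD-based algorithms of Guan, Chu, and Chu and of symmetric ALS are determined with their constants, and their ratio tends to 2. Second, the advantage over conventional ALS is asymptotically at most 2 for every order. Third, this advantage tends to exactly 2 for every even order $k\ge6$.

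**Key words.** symmetric tensor, rank-1 approximation, singular value decomposition, alternating least squares, random start, Remez inequality

**AMS subject classifications.** 15A69, 41A17, 65F99

## 1. Introduction

A real symmetric tensor $T$ of order $k\ge3$ and dimension $n$ may be identified with a symmetric $k$-linear form on $\mathbb R^n$. Given unit vectors $\mathbf u^{(1)},\dots,\mathbf u^{(k)}$, the best multiple of their outer product approximates $T$ with squared error $\|T\|_F^2-\lambda^2$. Here

$$\lambda=|T(\mathbf u^{(1)},\dots,\mathbf u^{(k)})|$$

is the generalized Rayleigh quotient. Its maximum is the spectral norm $\|T\|$, which by Banach's theorem [3] is attained with all factors equal.

The conventional ALS method increases $\lambda$ by optimizing one factor at a time [6]. Its symmetric variant (SALS) copies each new vector into all factors [14]. Friedland, Mehrmann, Pajarola, and Suter [7] proposed optimizing two factors at once by an SVD. Guan, Chu, and Chu [8] developed this idea for symmetric tensors and compared it with both versions of ALS. They point out that one SVD step dominates two ALS steps. They also report, in their Example 3, that the limit depends on the random start and that the SVD-based iteration seems to favor the larger local optima.

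These observations suggest a question. *How much better is the approximation that an SVD-based algorithm is guaranteed to find?*

Start every factor at the same vector $\mathbf x$, uniformly distributed on the unit sphere. For a method $\bullet\in\{\mathrm{SVD},\mathrm{ALS},\mathrm{SALS}\}$, let $\lambda^\bullet$ be the supremum of the quotients that it computes, as specified in Section 2. For $0<p<1$, its *guarantee* is

$$Q^\bullet=\sup\{c:\ \mathbb P(\lambda^\bullet\ge c\|T\|)\ge p\ \text{ for every symmetric } T\neq0 \text{ of order } k \text{ on }\mathbb R^n\}.$$

**THEOREM 1.1.** *Fix $k\ge3$ and $0<p<1$. Define $s$ by $\mathbb P(|g|\ge s)=p$ for a standard normal $g$, and put $r_n=s/(2\sqrt n)$. The following hold as $n\to\infty$.*

1. *$Q^{\rm SVD}\sim2r_n^{k-2}$ for each of Algorithms 4.1–4.4 of [8], and $Q^{\rm SALS}\sim r_n^{k-2}$.*
2. *$(1-o(1))\,r_n^{k-2}\le Q^{\rm ALS}\le(8+o(1))\,r_n^{k-2}$.*
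3. *If $k\ge6$ is even, then $Q^{\rm ALS}\sim r_n^{k-2}$.*

The factor 2 depends on neither $k$ nor $p$. In particular, it is unchanged if each method is allowed the same fixed number of restarts.

The convergence theory of these methods [8, 12, 21] concerns the existence of a limit and the rate of approach, and does not compare the limit with the optimum. Approximation ratios of order $n^{-(k-2)/2}$, with logarithmic improvements, are known for specially designed algorithms [9, 10, 11, 18]. The algorithm in [10] is a random contraction followed by an SVD, so the order of our lower bound for $Q^{\rm SVD}$ is not new. Theorem 1.1 gives its constant and shows that all later SVD steps together do not improve that constant.

For one-factor methods, the first step gives only the order $n^{-(k-1)/2}$. The published improvements known to us assume a random or structured tensor [16, 17, 22]. For example, for orthogonally decomposable tensors of order three, the analysis in [22] tolerates unstructured noise of order $1/n$ after a random start, against $1/\sqrt n$ after an SVD-based start such as that of [2]. For matrices, guarantees from a random start go back to [15]. We know of no earlier determination of a sharp constant for any of the tensor iterations considered here.

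Section 2 collects the definitions and tools. Lower bounds valid in every dimension $n\ge3$ are proved in Section 3. Extremal tensors are constructed in Section 4, and two examples follow in Section 5. Part 3 of Theorem 1.1 needs a much more elaborate tensor, whose construction is deferred to the Appendix.

## 2. Basics

Throughout, $n\ge3$, $d=k-1$, and $W_j=\{j-d,\dots,j-1\}$. Supplying $k-1$ or $k-2$ arguments to $T$ produces a vector or a symmetric matrix, respectively. An exponent indicates a repeated argument. The monic Chebyshev polynomials are defined for $m\ge1$ by $C_m(z+z^{-1})=z^m+z^{-m}$, so that $|C_m|\le2$ on $[-2,2]$.

An *SVD step* contracts $T$ with $k-2$ of the current factors and takes a unit eigenvector of the resulting matrix for an eigenvalue of largest modulus. Any rule for ties is allowed. Algorithms 4.1–4.3 of [8] copy this vector into two factors, selected cyclically or at random, and the spectral norms of their matrices are nondecreasing [8, Lemmas 5.1–5.3]. Algorithm 4.4 copies it into all factors. We let $\lambda^{\rm SVD}$ be the supremum of the matrix norms.

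By symmetry, ALS can be written as a single sequence of unit vectors,

$$\lambda_j\mathbf u_j=T(\mathbf u_{j-1},\dots,\mathbf u_{j-d}),\qquad \lambda_j\ge0,\qquad \mathbf u_i=\mathbf x\ \ (i\le0).$$

Pairing with $\mathbf u_{j-k}$ shows that $\lambda_j\ge\lambda_{j-1}$. SALS is the iteration $\lambda_j\mathbf u_j=T(\mathbf u_{j-1}^d)$, in which $\lambda_j$ is the quotient of $(\mathbf u_j,\mathbf u_{j-1},\dots,\mathbf u_{j-1})$. For both methods, $\lambda^\bullet=\sup_j\lambda_j$.

The *raw iterates* of ALS omit the normalization:

$$\mathbf v_j=T(\mathbf v_{j-1},\dots,\mathbf v_{j-d}),\qquad \mathbf v_i=\mathbf x\ \ (i\le0).$$

They are homogeneous polynomials of degree $N_j$ in $T$ and degree $D_j$ in $\mathbf x$, where $N_i=0$ and $D_i=1$ for $i\le0$, and

$$N_j=1+\sum_{i\in W_j}N_i,\qquad D_j=\sum_{i\in W_j}D_i=(k-2)N_j+1.\tag{2.1}$$

Let $F_i=0$ for $i<0$, $F_0=1$, and $F_j=\sum_{i\in W_j}F_i$ for $j\ge1$. Then $F_j\sim c_*\beta^j$ with $c_*>0$, where $\beta\in(1,2)$ solves $\sum_{i=1}^d\beta^{-i}=1$. Induction gives

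$$N_j=\sum_{i=1}^jF_{j-i},\qquad \|\mathbf v_j\|=\prod_{i=1}^j\lambda_i^{F_{j-i}}\le\lambda_j^{N_j}.\tag{2.2}$$

Define $a\in(0,\pi/2)$ by $\mathbb P(|x_1|\ge\sin a)=p$, and put $\tau=\tan(a/2)$. Then $\tau\sim r_n$ as $n\to\infty$. We use the sharp Remez inequality of Tikhonov and Yuditskii in the following form.

**LEMMA 2.1** ([20, Theorem 1.2]). *If a complex polynomial of degree at most $D$ has modulus at most 1 on a subset of the unit circle of length at least $4a$, then its modulus on the whole circle is at most $\frac12C_D(2/\sin a)=\frac12(\tau^D+\tau^{-D})$.*

We pass to several variables by slicing, in the manner of [5].

**LEMMA 2.2.** *If $f$ is a real form of degree $D\ge1$ and $\mathbf e$ is a unit vector, then with probability at least $p$,*

$$|f(\mathbf x)|\ge\frac{2}{\tau^D+\tau^{-D}}\,|f(\mathbf e)|\ge\tau^D|f(\mathbf e)|.$$

*Proof.* Assume $|f(\mathbf e)|=1$ and put $c_0=2/(\tau^D+\tau^{-D})$. Write $\mathbf x=\sin\varphi\,\mathbf e+\cos\varphi\,\mathbf w$ with a unit vector $\mathbf w\perp\mathbf e$. The angle $\varphi\in(-\pi/2,\pi/2)$ is independent of $\mathbf w$ and has density proportional to $\cos^{n-2}\varphi$.

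For fixed $\mathbf w$, the function $e^{\mathrm iD\varphi}f(\mathbf x)$ is a polynomial of degree at most $D$ in $e^{2\mathrm i\varphi}$. The set of angles where $|f|<c_0$ has length at most $2a$. Otherwise $|f|\le c$ on a set of length $2a$ for some $c<c_0$, and Lemma 2.1 gives $|f(\mathbf e)|\le c/c_0<1$. Among sets of length $2a$, the interval $[-a,a]$ has the largest probability, namely $1-p$. ∎

The next tensor is the Chebyshev form studied in [1]. Its role is to make every start optimal after one step.

**LEMMA 2.3.** *In dimension at least two, write $\mathbf y=(y_1,\mathbf y')$ and define $H$ by $H(\mathbf y^k)=\operatorname{Re}(y_1+\mathrm i\|\mathbf y'\|)^k$. Then*

$$\|H\|=1,\qquad\|H(\mathbf y^{d})\|=\|\mathbf y\|^{d},\qquad\|H(\mathbf y^{k-2})\|=\|\mathbf y\|^{k-2}.$$

*The $j$th raw iterate of $H$ from $\mathbf y$ has norm $\|\mathbf y\|^{D_j}$.*

*Proof.* Only even powers of $\|\mathbf y'\|$ occur, so the formula defines a form. In polar coordinates it is $R^k\cos k\vartheta$, whose gradient has length $kR^{d}$. This gives the second identity, and Banach's theorem gives the first. The third follows from these two. For unit $\mathbf y$ we have $\lambda_1=\|H\|$, so every $\lambda_j$ equals 1. ∎

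Define the *growth rate* of a sequence $U=\{U_j\}$ of vectors by

$$\theta(U)=\limsup_{j\to\infty}(1+\|U_j\|)^{1/D_j}.$$

For raw iterates, its logarithm is an analogue of the Green function of holomorphic dynamics [13].

**LEMMA 2.4.** *Suppose that sequences $U^{(\nu)}$ satisfy $U_j^{(\nu)}\to U_j$ as $\nu\to\infty$, and*

$$1+\|U^{(\nu)}_j\|\le\Gamma\prod_{i\in W_j}(1+\|U^{(\nu)}_i\|),$$

*for all $j\ge J$, with $\Gamma\ge1$ and $J$ independent of $\nu$. Then $\limsup_\nu\theta(U^{(\nu)})\le\theta(U)$.*

*Proof.* The numbers $R_j=\Gamma(1+\|U_j^{(\nu)}\|)$ satisfy $R_j\le\prod_{i\in W_j}R_i$ for $j\ge J$. Given $\theta_0>\theta(U)$, there are $d$ consecutive indices $i\ge J$ at which $R_i<\theta_0^{D_i}$ for all large $\nu$. By (2.1), this inequality persists at all later indices. ∎

If the sequences are random and the hypotheses hold almost surely, Fatou's lemma gives

$$\liminf_\nu\mathbb P\big(\theta(U^{(\nu)})<\theta_0\big)\ge\mathbb P\big(\theta(U)<\theta_0\big).\tag{2.3}$$

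## 3. Lower bounds

A single ALS step has degree $k-1$ in the start. By (2.1), a long run has degree only about $k-2$ per occurrence of $T$, which is the degree of the first matrix in an SVD-based algorithm.

**THEOREM 3.1.** *For all $n,k\ge3$ and $0<p<1$,*

$$Q^{\rm SVD}\ge\frac{2\tau^{k-2}}{1+\tau^{2k-4}},\qquad Q^{\rm ALS}\ge\tau^{k-2},\qquad Q^{\rm SALS}\ge\tau^{k-2}.$$

*Moreover, for each $j\ge1$, ALS satisfies $\lambda_j\ge\tau^{k-2+1/N_j}\|T\|$ with probability at least $p$.*

*Proof.* Assume $\|T\|=1$. By Banach's theorem there is a unit vector $\mathbf e$ with $T(\mathbf e^d)=\pm\mathbf e$. The first matrix of an SVD-based algorithm has norm at least $|T(\mathbf e,\mathbf e,\mathbf x^{k-2})|$. Apply Lemma 2.2 to this form.

For ALS, the form $f(\mathbf x)=\langle\mathbf v_j,\mathbf e\rangle$ has degree $D_j$ and satisfies $|f(\mathbf e)|=1$. In particular, the iteration is almost surely well defined. By (2.2) and Lemma 2.2, $\lambda_j^{N_j}\ge\tau^{D_j}$ with probability at least $p$. The events $\{\lambda^{\rm ALS}\ge\tau^{k-2+1/N_j}\}$ decrease with $j$, so their intersection also has probability at least $p$.

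The unnormalized iterates of SALS have degree $d^j$ in $\mathbf x$ and norm at most $(\lambda^{\rm SALS})^{(d^j-1)/(k-2)}$. The same argument applies. ∎

## 4. Extremal tensors

We now hide a direction of value 1 in a tensor on which an iteration sees only values of order $r_n^{k-2}$. In this section $s'>s$ is arbitrary and $r=s'/(2\sqrt n)$. To prove $Q^\bullet\le\varepsilon$, it suffices to find $T$ with $\|T\|\ge1$ and $\mathbb P(\lambda^\bullet\le\varepsilon)>1-p$.

### 4.1. Symmetric ALS

**THEOREM 4.1.** *$Q^{\rm SALS}\le(1+o(1))r_n^{k-2}$.*

*Proof.* Let $P(t)=k\int_0^tC_d$, a monic polynomial with the parity of $k$. Put $c=\max_{[-2,2]}|P-tC_d|$ and $\varepsilon=r^{k-2}+cr^k$. For $\mathbf x=(x_1,\mathbf y)$, define

$$T(\mathbf x^k)=R^kP(t)+\varepsilon H(\mathbf y^k),\qquad R=r\|\mathbf y\|,\quad t=x_1/R.$$

This is a form in which $x_1^k$ has coefficient 1, so $\|T\|\ge1$. Differentiation gives

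$$T(\mathbf x^d)=\Big(R^dC_d(t),\ \ \varepsilon H(\mathbf y^d)+rR^d\big(P(t)-tC_d(t)\big)\frac{\mathbf y}{\|\mathbf y\|}\Big).$$

If $|t|\le2$, the first component has modulus at most $2r^d\|\mathbf y\|^d$. The norm of the second lies between $r^{k-2}\|\mathbf y\|^d$ and $(r^{k-2}+2cr^k)\|\mathbf y\|^d$. Thus the condition $|t|\le2$ is preserved, and under it all quotients are at most $r^{k-2}(1+O(r))$. It holds initially with probability tending to $\mathbb P(|g|\le s')>1-p$. Let $s'\downarrow s$. ∎

### 4.2. Reduction to a fixed dimension

Call $\kappa$ *attainable* for SVD or ALS if the following holds. For all $\sigma,\delta>0$, there is a symmetric order-$k$ tensor $B$ on some $\mathbb R^m$, with $\|B\|\ge1$, such that for $X\sim N(0,\sigma^2I_m)$ the corresponding event below has probability at least $\mathbb P(|X_1|\le2)-\delta$.

- For SVD, the event is $\|B(X^{k-2})\|<\kappa$.
- For ALS, the event is $\theta(U)^{k-2}<\kappa$, where $U$ is the sequence of raw iterates of $B$ from $X$.

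**LEMMA 4.2.** *If $\kappa$ is attainable for a method, then its guarantee is at most $(\kappa+o(1))r_n^{k-2}$.*

*Proof.* Take $\sigma=2/s'$, so that $\mathbb P(|X_1|\le2)>1-p$. Choose $B$ so that the event has probability greater than $1-p$. For $\kappa'>\kappa$, put $\varepsilon=\kappa'r^{k-2}$ and

$$T=B\oplus\varepsilon H\quad\text{on }\mathbb R^m\oplus\mathbb R^{n-m}.$$

Write $\mathbf x=(rX,\mathbf y)$. As $n\to\infty$, the density of $X$ converges pointwise, hence in $L^1$, to that of $N(0,\sigma^2I_m)$. Also $\|\mathbf y\|\to1$ in probability. For large $n$, therefore, the event and the inequality $\kappa'\|\mathbf y\|^{k-2}>\kappa$ hold together with probability greater than $1-p$. Assume that they do.

For SVD, the first matrix is block diagonal, and by Lemma 2.3 its second block has strictly larger norm. The first new vector thus lies in $\mathbb R^{n-m}$. Inductively, each later matrix either equals the first one or involves a factor in $\mathbb R^{n-m}$. In the latter case its first block vanishes. The matrix itself is nonzero, by monotonicity for Algorithms 4.1–4.3 and by Lemma 2.3 for Algorithm 4.4. Hence every new vector lies in $\mathbb R^{n-m}$, and $\lambda^{\rm SVD}\le\varepsilon$.

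For ALS, the two blocks of $\mathbf v_j$ have norms $r^{D_j}\|U_j\|$ and $\varepsilon^{N_j}\|\mathbf y\|^{D_j}$. The $D_j$th root of their ratio has upper limit at most

$$\theta(U)\big/\big(\kappa'^{\,1/(k-2)}\|\mathbf y\|\big)<1.$$

So the first block of $\mathbf u_j$ tends to zero, and $\lambda^{\rm ALS}=\lim\lambda_j\le\varepsilon$.

Finally, let $s'\downarrow s$ and $\kappa'\downarrow\kappa$. ∎

### 4.3. The SVD-based algorithms

Put $m=k-2$. Let $q_1=C_2$ if $m=1$, and $q_1=C_{m+1}-\frac{m+1}{m-1}C_{m-1}$ otherwise. Define the monic polynomials

$$P(t)=k\int_0^tq_1,\qquad q_i=\frac{(k-i)!}{k!}P^{(i)}\quad(1\le i\le d).$$

Then $q_2=C_m$, and $P$ has the parity of $k$. Let $A$ be the binary tensor with form $R^kP(t/R)$. On $\mathbb R\oplus\mathbb R^M$, let $B_M$ be the tensor whose form is obtained by substituting

$$R=\rho\|\mathbf w\|,\qquad\rho=1/(\sigma\sqrt M).$$

For the Gaussian start $X=(t,\mathbf w)$, we may assume $R\to1$ almost surely as $M\to\infty$.

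**THEOREM 4.3.** *$Q^{\rm SVD}\le(2+o(1))r_n^{k-2}$.*

*Proof.* The matrix $B_M(X^{k-2})$ is the Hessian of the form divided by $k(k-1)$. Its first diagonal entry is $R^mC_m(t/R)$, and its other blocks have norm $O(\rho)$. Its norm therefore tends to $|C_m(t)|$, which is at most 2 when $|t|\le2$. Since $\|B_M\|\ge1$, every $\kappa>2$ is attainable. ∎

### 4.4. Conventional ALS

The same tensor determines the ALS guarantee up to an absolute constant.

**THEOREM 4.4.** *$Q^{\rm ALS}\le(8+o(1))r_n^{k-2}$.*

*Proof.* By orthogonal invariance, the second block of every raw iterate of $B_M$ is a multiple of $\mathbf w$. Write the iterate as $(t_j,\rho^{-1}R_j\mathbf w/\|\mathbf w\|)$. Then $(t_j,R_j)$ obeys the raw recursion for $A$, with its second output multiplied by $\rho^2$. By (2.3), it suffices to treat the limiting recursion, in which $R_j=1$ for $j\le0$ and $R_j=0$ for $j\ge1$.

In that recursion, $t_j=q_j(t)\,t_1\cdots t_{j-1}$ for $j\le d$, and $t_j=\prod_{i\in W_j}t_i$ for $j>d$. Hence $t_j=\prod_{i=1}^dq_i(t)^{F_{j-i}}$, and

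$$\lim_j|t_j|^{1/N_j}=\prod_{i=1}^d|q_i(t)|^{\omega_i},\qquad\omega_i=(\beta-1)\beta^{-i}.\tag{4.1}$$

We show that this product is less than 8 on $[-2,2]$. Let $h=\max\{\sqrt{4-t^2},\,2/m\}\le2$. Since $|C_{m+1}-C_{m-1}|\le2\sqrt{4-t^2}$ for $m\ge2$, we have $|q_1|\le6h$. This bound is immediate for $m=1$.

Recall the inequalities of Bernstein and Markov [4]: if $f$ has degree $l$ and $|f|\le1$ on $[-b,b]$, then $|f'(t)|\le\min\{l/\sqrt{b^2-t^2},\ l^2/b\}$ there. Applying Markov's bound $i$ times on $[-2,2]$ gives $|q_{2+i}|\le2(m/2)^i$. Applying Bernstein's bound on the nested intervals with $b^2=4-l(4-t^2)/i$, $0\le l<i$, gives $|q_{2+i}(t)|\le2(i/(4-t^2))^{i/2}$. Since $i\le2^{i-1}$ for $i\ge1$,

$$|q_{2+i}(t)|\le2\cdot2^{\binom i2}h^{-i}\qquad(0\le i\le d-2).$$

We have $\sum_i\omega_i=\beta-1<1$ and $\omega_1<1/2$. Comparing degrees in the formula for $t_j$ gives $\sum_i\omega_i(k-i)=k-2$. Thus the total exponent of $h$ satisfies

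$$0\le(k-2)(2-\beta)=\sum_i\omega_i(2-i)\le\omega_1<\tfrac12 .$$

The factors $2^{\binom i2}$ matter only when $d\ge4$. In that case $\beta>1.9$, and $\sum_i\omega_{2+i}\binom i2\le1/(\beta(\beta-1)^2)<2/3$. So (4.1) is at most $2\cdot\sqrt3\cdot\sqrt2\cdot2^{2/3}<8$, and 8 is attainable. ∎

Theorems 3.1, 4.1, 4.3, and 4.4 prove parts 1 and 2 of Theorem 1.1.

## 5. Examples

**Example 1.** We can follow the loss of the advantage step by step. Let $Q_j$ be the guarantee of ALS stopped after $j$ single-factor updates. Then

$$\big(\tan\tfrac a2\big)^{k-2+1/N_j}\le Q_j\le\sqrt2\,(\tan a)^{k-2+1/N_j}.$$

The lower bound is in Theorem 3.1. For the upper bound, take $a<a'<\pi/2$ and $\varepsilon=(\tan a')^{D_j/N_j}$, and consider the form $x_1^k+\varepsilon H(\mathbf y^k)$. If $|x_1|\le\sin a'$, the first block of $\mathbf v_j$ is no longer than the second. The second block of $\lambda_j\mathbf u_j$ has norm at most $\varepsilon$, so $\lambda_j\le\sqrt2\,\varepsilon$. Now let $a'\downarrow a$.

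For fixed $k$ and $p$, the guarantee of one SVD step therefore exceeds that of $j$ ALS steps by a factor of order $n^{1/(2N_j)}$. This is $n^{1/4}$ for two steps and $n^{1/2^k}$ for a full sweep. It becomes bounded after $O(\log\log n)$ steps.

**Example 2.** The algorithms in [8] also accept different starting factors. Suppose these are independent and uniform. Then ALS and Algorithms 4.1–4.3 all satisfy

$$\mathbb E\log\frac{\lambda^\bullet}{\|T\|}\ge(k-2)\,\mathbb E\log|x_1|=-\frac{k-2}2\log n+O(k).$$

Indeed, in the notation of Lemma 2.2, a form with $f(\mathbf e)\ne0$ factors as

$$f(\mathbf x)=f(\mathbf e)\cos^D\!\varphi\prod_{i=1}^D(\tan\varphi-z_i),$$

where the complex numbers $z_i$ depend only on $\mathbf w$. The density of $\tan\varphi$ is symmetric and unimodal, so $\mathbb E\log|\tan\varphi-z|\ge\mathbb E\log|\tan\varphi|$ for every complex $z$. Hence $\mathbb E\log|f(\mathbf x)|\ge\log|f(\mathbf e)|+D\,\mathbb E\log|x_1|$. Apply this to each starting factor in turn in the proof of Theorem 3.1, and for ALS let $j\to\infty$. We do not claim a sharp constant for such starts.

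## 6. Conclusion

From a common random start, one SVD step has a polynomially better guarantee than any fixed number of ALS steps. Once the iterations are completed, the advantage in high dimension is at most a factor of 2. It is exactly 2 against symmetric ALS for every order, and against conventional ALS for even orders $k\ge6$. These statements compare worst cases and do not rank the methods on an individual tensor. For conventional ALS with $k=4$ or $k$ odd, we have located the constant only between 1 and 8.

## 7. Appendix

We prove part 3 of Theorem 1.1. From now on $d\ge5$ is odd, so every $D_j$ is odd. Note that $D_{j+1}=2D_j-D_{j-d}\le2D_j$ for $j\ge1$.

The aim is to make the first coordinate of the $j$th raw iterate a monic polynomial of degree $D_j$ that is almost as small on $[-2,2]$ as $C_{D_j}$. For SALS, composition of Chebyshev polynomials does this automatically. For ALS, different lower-order terms must be added at different steps. We compute them in auxiliary coordinates. The difficulty is that these coordinates start at random values and, by symmetry of the tensor, feed back into the coordinates from which they are computed.

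### 7.1. Time-dependent terms

The index $i$ of an iterate $U_i$ is called a *slot*, its *time* is $\max\{i,0\}$, and the sets $W_j$ are *windows*. Coordinates are called *variables*, and the first one is $t$. The value of a variable $v$ in $U_i$ is $v(i)$.

A *gate* $[c;S;v_0,\dots,v_l]$ consists of a real number $c$, the multiset $S$ of times of an even number of slots from one window, and a list of variables with $l=d-|S|$. At step $j$ the gate acts once for every subset of $W_j$ whose multiset of times is $S$. Let $i_1<\dots<i_l$ be the remaining slots of $W_j$. For each distinct rearrangement $(v_0',\dots,v_l')$ of the list, the gate adds

$$c\,v_1'(i_1)\cdots v_l'(i_l)\quad\text{to}\quad v_0'(j).$$

We say that $v_0'$ is *written* and that the other variables are *read*.

A *gate system* is a finite collection of gates that contains the basic gate $[1;\emptyset;t,\dots,t]$ and no other gate with the same multiset and list. Starting from $U_i=X$ for $i\le0$, it defines $U_j$ as the sum of all contributions at step $j$.

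**LEMMA 7.1.** *Let a gate system generate $U$ from $X\sim N(0,\sigma^2I)$, and let $\theta_0>1$ and $\delta>0$. There is a symmetric order-$k$ tensor $B$ with $\|B\|\ge1$ whose raw iterates, from an $N(0,\sigma^2I)$ start, have growth rate less than $\theta_0$ with probability at least $\mathbb P(\theta(U)<\theta_0)-\delta$.*

*Proof.* Put $N(S)=\sum_{i\in S}N_i$. A multiset of times from a window is determined by $|S|$ and $N(S)$. Indeed, suppose two such multisets have different positive elements. Cancel the common ones, and let $j$ be the largest element left. What remains of the other multiset has sum at most $\sum_{i\in W_j}N_i<N_j$.

Choose an integer $L$ exceeding $N(S)$ for all gates. Adjoin blocks $\mathbf z_1,\dots,\mathbf z_L\in\mathbb R^M$, and put $\rho=1/(\sigma\sqrt M)$ and $\zeta_\alpha=\rho\|\mathbf z_\alpha\|$. For each gate, let $G$ be the symmetric tensor of order $l+1$ whose entries equal $c$ at the rearrangements of its list and vanish elsewhere. If $S\ne\emptyset$, solve the Vandermonde system

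$$\sum_{\alpha=1}^Lc_\alpha\alpha^{-i}=\begin{cases}1,&i=N(S),\\0,&0\le i<L,\ i\ne N(S).\end{cases}$$

For $0<\gamma<1$, put $\chi_S=\gamma^{-N(S)}\sum_\alpha c_\alpha\zeta_\alpha^{|S|}$, and let $\chi_\emptyset=1$. Define $B$ by the form

$$\rho^{-2}\sum_{\alpha=1}^L\frac\gamma\alpha\,\zeta_\alpha^k+\sum_{\rm gates}\binom k{|S|}\,\chi_S\,G(U^{l+1}).$$

It is a polynomial because $k$ and $|S|$ are even. The coefficient of $t^k$ is 1, so $\|B\|\ge1$.

Each adjoined block of the raw iterates stays on the line through its initial value. Let $\zeta_\alpha(j)$ be $\rho$ times its coordinate on that line. Then

$$\zeta_\alpha(j)=\frac\gamma\alpha\prod_{i\in W_j}\zeta_\alpha(i)+\rho^2\cdot(\text{a multilinear expression independent of }M),$$

and the recursion for $U_j$ in these coordinates does not involve $M$. As $M\to\infty$, we may assume $\zeta_\alpha(0)\to1$ almost surely, and so $\zeta_\alpha(j)\to(\gamma/\alpha)^{N_j}$.

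In this limit, a gate with $S\neq\emptyset$ acts for every subset of $W_j$ of size $|S|$. If the subset has times $S'$, its weight is

$$\gamma^{N(S')-N(S)}\sum_\alpha c_\alpha\alpha^{-N(S')}.$$

This equals 1 if $S'=S$, and is $O(\gamma)$ uniformly in $S'$ otherwise. Apply (2.3) to choose a small $\gamma$, and apply it again to choose a large $M$. ∎

### 7.2. Programs

We next describe polynomial recursions that gate systems can imitate. Put $\pi_j=\max\{j-d+1,1\}$. Patterns and pulses are defined together, by induction on time.

- A *pattern at step $j$* declares each slot of $W_j$ to be *plain*, to be a *clock*, or to hold a pulse whose time is that slot. Slots that are not plain are *marked*. The number of clocks must be even, and some slot must be marked. **If a pulse occurs, at least two positive slots must be marked.**
- A pattern at step $j\ge4$ is *sealed* if every slot, except possibly $\pi_j$, is marked.
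- There are no *pulses* before time 3. The pulses of time 3 are the *seeds*, one for each odd $l\le d$. The pulses of time $j\ge4$ are the sealed patterns at step $j$.

A *placement* of a pattern in $W_i$ is a subset of $W_i$ with the same multiset of times as its marked slots. A sealed pattern at step $j$ marks $j-1$, $j-d$, and all nonpositive slots of $W_j$. It therefore has exactly one placement, which is in $W_j$.

A *program* is a finite collection of patterns with real coefficients $c$, called *corrections*. It defines polynomials $t_j$ by $t_i=t$ for $i\le0$ and

$$t_j=\prod_{i\in W_j}t_i+\sum_{\rm corrections}c\sum_{\substack{\text{placements}\\ I\subset W_j}}\ \prod_{b}[b]\prod_{i\in W_j\setminus I}t_i.\tag{7.1}$$

Here $b$ runs over the pulses in the correction, and $[b]$ is the *value* of $b$. A seed has value $t^l$. The value of a pattern is the product of the values of its pulses and of the $t_i$ in its plain slots.

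By induction, $t_j$ is odd and monic of degree $D_j$. The value of a pattern at step $j$ is odd and monic, of a smaller degree $D_j-m$ that does not depend on the coefficients. We call the even number $m$ the *deficit* of the pattern. A placement in $W_i$ contributes a term of degree $D_i-m$.

**LEMMA 7.2.** *For every program there are gate systems, indexed by $K$ and sharing the same variables, such that for every start $X$,*

$$\limsup_{K\to\infty}\theta(U)\le\theta(\{t_j(X_1)\}).$$

*Proof.* Introduce a variable for each of the finitely many pulses on which the program depends. Give a pulse of time $j$ the *exponent* $\nu_j=10^{-j}$, and give $t$ the exponent 0. In addition to the basic gate, use the following gates.

For a seed $b$ with value $t^l$, introduce one more variable $b'$ and the two gates

$$\big[K^{-1};\ \{0^{d-l}\};\ b',t,\dots,t\big],\qquad\Big[K^{1+\nu_3}\big/\tbinom dl;\ \{2,0^{d-2}\};\ b,b'\Big],\tag{7.2}$$

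where exponents in a multiset denote multiplicities.

Every other pulse, and every correction, is a pattern. Call the pulses occurring in it its *inputs*, and let $\Sigma$ be the sum of their exponents. Its gate has as $S$ the times of the clocks. The list consists of an output variable, the inputs, and one $t$ for each plain slot. For a pulse $b$ of time $j$, the output is $b$ and the coefficient is $K^{\nu_j-\Sigma}$. For a correction, the output is $t$ and the coefficient is $cK^{-\Sigma}$.

Fix $X$, evaluate all polynomials at $X_1$, and let $K\to\infty$. All values in nonpositive slots are $O(1)$. We prove the following by induction on the step $i\ge1$.

- (a) $t(i)=t_i+o(1)$.
- (b) For a pulse $b$ of time $j$, we have $b(i)=K^{\nu_j}([b]+o(1))$ if $i=j$, and $b(i)=o(1)$ otherwise.
- (c) For a pulse $b$ of time $j$, we have $b(i)=o(K^{-\nu_j})$ if $i=\pi_j$.
- (d) For a seed $b$, we have $b'(i)=o(K)$ if $i=3$, and $b'(i)=O(1/K)$ otherwise.

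The first gate in (7.2) writes $O(1/K)$ into $b'$, and by (d) it writes $o(1)$ into $t$. It gives $b'(1)=\binom dlK^{-1}X_1^l$ exactly. The second gate acts only at step 3, where it reads slot 1. It writes $K^{\nu_3}X_1^l$ into $b$. Since $\pi_3=1$, (c) shows that it writes $o(K)$ into $b'$.

Now consider the gate of a pattern at step $j$. Let $\nu$ be the exponent of its output. Every input has exponent greater than $2\nu$. A term written at step $i$ into a variable $v$ of exponent $\nu_v$ is $O(K^{2\nu-\nu_v})$, by (a) and (b). There are three cases.

*Case 1. Some input is read outside its own slot.* That factor is only $O(1)$, so the term is $o(K^{-\nu_v})$. It is negligible in (a), (b), and (c).

*Case 2. The variable $v$ is an input, and all other inputs are read in their own slots.* The term is $o(1)$, which suffices for (b). By the requirement in boldface, the pattern has another positive marked slot. That slot lies in both $W_j$ and $W_i$, so $i>\max\{j-d,1\}$. As $v$ has time $j'\le j-1$, we obtain $i>\pi_{j'}$. Thus (c) is unaffected.

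*Case 3. All inputs are read in their own slots.* The marked slots then have a placement in $W_i$. For a correction, these terms are those of (7.1), up to $o(1)$. For a pulse $b$, the pattern is sealed, so $i=j$. If $v=b$, the term is the main term in (b). If $v=t$, then $b$ is read in the plain slot $\pi_j$. The term is $O(K^{\nu_j})\,b(\pi_j)$, which is $o(1)$ by (c).

This completes the induction. For all large $j$ we now have $U_j\to(t_j,0,\dots,0)$. Gates with $S\ne\emptyset$ stop acting after finitely many steps, and gates with $S=\emptyset$ have coefficients bounded in $K$. Lemma 2.4 applies. ∎

### 7.3. Available degrees

For $j\ge3$, let $h_j$ be the largest odd number such that every odd degree up to $h_j$ occurs among the values of the pulses of time $j$.

**LEMMA 7.3.** *We have $D_j-h_j=o(D_j)$. Moreover, for $j\ge1$, every even $m$ with $D_{j-1}<m<D_j$ is the deficit of a pattern at step $j$.*

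*Proof.* We have $h_3=d$. A pulse in slot $j-1$, with clocks elsewhere, shows that $h_j\ge h_{j-1}$. For $j\ge5$, use pulses in slots $j-1$ and $j-2$, a plain slot $u=\pi_j$, and clocks elsewhere. This gives all odd degrees from $D_u+2$ to $D_u+h_{j-1}+h_{j-2}$. Hence

$$h_j\ge D_u+h_{j-1}+h_{j-2}\quad\text{whenever }h_{j-1}\ge D_u.\tag{7.3}$$

We claim that

$$h_j\ge D_{\pi_j}+D_{\pi_j+1}\qquad(j\ge5).\tag{7.4}$$

By (7.3), $h_5\ge3d$, which proves the claim for $j\le d$. For $j>d$, induction and $h_4\ge D_1$ give $h_{j-1}\ge D_{u-1}+D_u$ and $h_{j-2}\ge D_{u-1}$. So $h_j\ge2D_u+2D_{u-1}\ge3D_u\ge D_u+D_{u+1}$.

For $j\ge d+3$, we may put pulses in all slots other than $u$. The resulting degrees begin at $D_u+d-1$, inside the range covered by (7.3). Therefore

$$0\le D_j-h_j\le\sum_{i\in W_j\setminus\{j-d+1\}}(D_i-h_i).$$

This recurrence has one term fewer than the recurrence for $D_j$, so its exponential growth rate is smaller than $\beta$. The first assertion follows.

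For the second assertion, we need a value of each odd degree $\Delta$ with $0<\Delta<D_j-D_{j-1}$. Let $u=\pi_j$, let $J=\{u,\dots,j-2\}$, and write $D(I)=\sum_{i\in I}D_i$. Slots not mentioned below are clocks. Their number is automatically even, because $d$, $\Delta$, and the degrees of all factors are odd.

If $j\le d$ and $\Delta\ge D(J)$, make $J$ plain, together with $\Delta-D(J)$ nonpositive slots. If $j=3$ and $\Delta<d$, make $\Delta$ nonpositive slots plain.

In the remaining cases, $j\ge4$ and $\Delta<D(J)+D_{j-d}$. We also have

$$h_{j-1}\ge D_{j-d}+D_u-1,$$

by $h_{j-1}\ge d$ if $j\le d$, and by (7.4) otherwise. If $\Delta\le h_{j-1}$, use one pulse in slot $j-1$.

If $\Delta>h_{j-1}$, choose $I\subset J$ with $D(I)$ maximal subject to $D(I)<\Delta-D_{j-d}$. Then $I\ne J$. Since $D_{i+1}\le2D_i$ on $J$, consecutive subset sums differ by at most $D_u$. Thus $\Delta-D(I)\le D_{j-d}+D_u$. Make $I$ plain, and also make $j-d$ plain if $|I|$ is odd. The degree still needed is odd, positive, and at most $D_{j-d}+D_u-1$. A pulse in slot $j-1$ supplies it. An element of $J\setminus I$ is the required second positive marked slot. ∎

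### 7.4. Choice of the coefficients

**THEOREM 7.4.** *If $k\ge6$ is even, then every $\kappa>1$ is attainable for ALS.*

*Proof.* Fix $\theta_0>1$ with $\theta_0^{k-2}<\kappa$. By Lemma 7.2, Fatou's lemma, and Lemma 7.1, it suffices to find a program with $|t_j|\le\theta_0^{D_j}$ on $[-2,2]$ for all large $j$.

For an odd monic polynomial $f$ of degree $D$, let $f^*=z^{-D}f(z+z^{-1})$. This is a polynomial in $\xi=z^{-2}$ with constant term 1, so $\log f^*$ is a formal power series. If two such series, for polynomials of the same degree $D$, agree modulo $\xi^l$, then the polynomials differ by an odd polynomial of degree at most $D-2l$.

By Lemma 7.3, choose $j_0\ge1$ so that, with $j_1=j_0+d$,

$$D_j-h_j\le D_{j-2d}\qquad(j\ge j_1).\tag{7.5}$$

Put $\mu=(D_{j_0}-1)/2$.

*First, we adjust the leading coefficients.* By Lemma 7.3, there are patterns of deficits $2,4,\dots,2\mu$ at steps no later than $j_0$. Use them as corrections with coefficients $c_1,\dots,c_\mu$. None has a placement at a step $j\ge j_1$. By (7.1) and induction, the coefficient of $\xi^i$ in each $t_j^*$ and each $[b]^*$ depends only on $c_1,\dots,c_i$. Put

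$$E_j=\log t_j^*-\sum_{i\in W_j}\log t_i^*,$$

which vanishes for $j\ge j_1$. For $1\le i\le\mu$, the coefficient of $\xi^i$ in $E_j$ is $n_{ij}c_i$ plus a function of $c_1,\dots,c_{i-1}$. Here $n_{ij}\ge0$ counts the placements of the $i$th correction in $W_j$, and $\sum_jn_{ij}>0$. Moreover,

$$\log t_j^*=D_j\log(1+\xi)+\sum_{l=1}^{j_1-1}F_{j-l}E_l.$$

Thus the coefficient of $\xi^i$ in $\beta^{-j}\log t_j^*$ converges as $j\to\infty$. Its limit is an affine function of $c_i$ with positive slope $c_*\sum_l\beta^{-l}n_{il}$. Choose $c_1,\dots,c_\mu$ successively so that all these limits vanish.

Let $\Lambda_j$ be the truncation of $\log t_j^*$ to degree $\mu$, for this program. Then $\Lambda_j=\sum_{i\in W_j}\Lambda_i$ for $j\ge j_1$. The sum $\|\Lambda_j\|_1$ of the moduli of its coefficients is $o(D_j)$.

*Second, we replace the remaining coefficients.* Following the construction of the Bernstein–Szegő polynomials [19], write $\exp\Lambda_j=\sum_{i\ge0}g_{ji}\xi^i$ and set

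$$f_j=\sum_{0\le 2i<D_j}g_{ji}\,C_{D_j-2i}\qquad(j\ge j_1).$$

This polynomial is odd and monic. It satisfies $\log f_j^*\equiv\Lambda_j$ modulo $\xi^{(D_j+1)/2}$, and

$$\max_{[-2,2]}|f_j|\le2\exp\|\Lambda_j\|_1=e^{o(D_j)}.$$

Choose $j_2\ge j_1+d$ so that $|f_j|\le\theta_0^{D_j}$ on $[-2,2]$ for every $j\in W_{j_2}$.

We add corrections to make $t_j=f_j$ successively for $j_1\le j<j_2$. Suppose this has been done before step $j$. Put $D=D_{j_0}$ if $j<j_1+d$, and $D=D_{j-d}$ otherwise. Then $\log t_i^*\equiv\Lambda_i$ modulo $\xi^{(D+1)/2}$ for all $i\in W_j$. Consequently $f_j-\prod_{i\in W_j}t_i$ is odd, of degree at most $D_j-D-1$. Since $D\ge D_{j-2d}$, this degree is at most $h_j$ by (7.5).

The difference is therefore a linear combination of values of sealed patterns at step $j$. Add those patterns as corrections. They act at no other step, so they give $t_j=f_j$ and leave the earlier polynomials unchanged.

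For $j\ge j_2$ no correction acts, and $t_j=\prod_{i\in W_j}t_i$. By (2.1), the bound $|t_j|\le\theta_0^{D_j}$ on $[-2,2]$ extends from $W_{j_2}$ to all later indices. ∎

Lemma 4.2 and Theorem 3.1 now give $Q^{\rm ALS}\sim r_n^{k-2}$, which completes the proof of Theorem 1.1.
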